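# THE NUMBER OF LABELS IN ROBUST VEHICLE ROUTING WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

KEYWORDS: vehicle routing problem; time windows; budget uncertainty; dynamic programming; dominance; lower bounds.

ABSTRACT: Agra et al. check a route against Γ delays with a recursion that carries Γ+1 arrival times. Labeling algorithms for robust routing are built on this recursion. We determine, up to a constant factor in the exponent, how many non-dominated labels they can meet when costs are proportional to nominal travel times. With $n$ customers and $1\le\Gamma\le n/4-1$, the worst case is $(\Gamma+1)^{\Theta(n)}$. For paths in an acyclic graph with $n\ge 8\Gamma^2$, it is $(n/\Gamma^2)^{\Theta(\Gamma^2)}$. The upper bounds do not depend on the magnitude of the data. They give an algorithm for the routing problem that is single-exponential for fixed Γ, and one for the acyclic path problem that is strongly polynomial for fixed Γ. For Γ between a large constant and a small multiple of $n$, the lower bound $(\Gamma+1)^{\Omega(n)}$ extends to every $(\min,+)$ recursion that is valid for all cost vectors. Under the Exponential Time Hypothesis, it extends to every algorithm that decides feasibility. The hard routing instances have exponentially long horizons.

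## 1. Introduction

This paper measures how much harder uncertain travel times make the exact solution of the *vehicle routing problem with time windows* (VRPTW). We use the model of Agra, Christiansen, Figueiredo, Hvattum, Poss and Requejo [1] with the budget polytope of [4]. Each route must respect its time windows whenever at most Γ of its arcs are delayed.

In the experiments of [1], the robust path inequalities formulation was solved about as fast as the deterministic one. A key ingredient is the recursion of [1, Proposition 10], which checks a given route at only about Γ times the deterministic cost. It is natural to ask whether a similar guarantee holds for the whole problem. For budgeted uncertainty in the objective, the overhead is polynomial [3]. The deterministic VRPTW with $n$ customers and horizon $W$ takes $2^{O(n)}W$ operations per vehicle by dynamic programming [8, 9].

The closest earlier work is [14], where the Γ+1 arrival times become the labels of a shortest path algorithm. That paper proves that the algorithm is pseudo-polynomial for fixed Γ, and that the path problem is strongly NP-hard when Γ is part of the input. A compact formulation and a branch-price-and-cut method are given in [13], and other uncertainty sets are treated in [2, 5]. To our knowledge, the only bounds available on the number of non-dominated labels are the number of paths and the number $(W+1)^{\Gamma+1}$ of vectors of arrival times.

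We determine this number, up to a constant factor in the exponent, for costs proportional to nominal travel times. For the routing problem with $1\le\Gamma\le n/4-1$, the worst case is $(\Gamma+1)^{\Theta(n)}$. The budget thus enters the base of the exponential, and a budget of $n^{\varepsilon}$ already allows $n^{\Omega(n)}$ labels. In acyclic graphs with $n\ge8\Gamma^2$, the worst case is $(n/\Gamma^2)^{\Theta(\Gamma^2)}$. This exponent is quadratic in Γ, although the uncertainty polytope of a vehicle has only $n^{O(\Gamma)}$ extreme points. Both upper bounds come from one exchange argument.

We then show that other methods meet the same obstacle. For large constant and growing budgets, the bound $(\Gamma+1)^{\Omega(n)}$ holds for all $(\min,+)$ recursions that are valid for every cost vector. It holds for all algorithms under the Exponential Time Hypothesis (ETH). Both statements remain true when an extra factor $W^\omega$ is allowed, for any fixed $\omega$, so they separate the robust problem from the deterministic one. Only the second uses an unproved hypothesis.

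Some of our tools are borrowed. Grouping Boolean variables, guessing the sizes of the classes of an assignment, and packing equations into digits are devices from reductions such as [7, 16]. The treatment of $(\min,+)$ recursions follows [11, 12], together with the familiar use of a code of large distance as a hard family.

Section 2 defines the problem and its labels. Sections 3 and 4 prove the upper and lower bounds on the number of labels. Section 5 considers other methods, and Section 6 concludes. Two longer proofs are in the appendices.

## 2. The robust VRPTW and its labels

A directed graph has an origin $o$, a destination $d$ and $n$ customers. Node $i$ has a time window $[a_i,b_i]$, with $a_o=0$, and waiting is allowed. Each vehicle $k\in K$ has its own arc set, with costs $c^k_{ij}$, nominal times $\bar t^k_{ij}$ and deviations $\hat t^k_{ij}$. The budget $\Gamma\ge1$ is an integer. An elementary path from $o$ is *feasible* if it meets its time windows for all travel times $\bar t^k_{ij}+\xi_{ij}\hat t^k_{ij}$ with $0\le\xi_{ij}\le1$ and $\sum\xi_{ij}\le\Gamma$. We seek feasible $o$–$d$ routes of least total cost that together visit each customer once.

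All time data are integers in $[0,W]$, and the triangle inequality is not assumed. Costs are *proportional* if $c^k_{ij}=\theta^k\bar t^k_{ij}+\pi^k_j$ with $\theta^k\ge0$. This covers total travel time, a sailing cost per day plus port dues, and the feasibility problem. We drop the index $k$ when dealing with one vehicle.

### 2.1. Arrival times

For a multiset $X$ of nonnegative numbers, let $\operatorname{top}_\gamma X$ be the sum of its $\gamma$ largest elements. The *head* of $X$ is the multiset of its Γ largest elements. In both definitions we take all elements if there are too few. Multiset union is written $X+Y$.

**Lemma 1.** *The following hold.*

1. *For $\gamma\le\Gamma$, the value $\operatorname{top}_\gamma(X+Y)$ depends on $X$ only through its head.*
2. *$\operatorname{top}_\Gamma(X+Y)=\max_{0\le\gamma\le\Gamma}(\operatorname{top}_{\Gamma-\gamma}X+\operatorname{top}_\gamma Y)$.*
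3. *If $X\subseteq X'$, then $\operatorname{top}_\gamma(X'+Y)-\operatorname{top}_\gamma(X+Y)$ is nondecreasing in $\gamma$, and does not increase when elements are added to $Y$.*

*Proof:* The first two parts are immediate. For the third, use
$$\operatorname{top}_\gamma X=\int_0^\infty\min\{\gamma,|\{x\in X:x>s\}|\}\,ds.$$
For $x\le x'$, the difference $\min\{\gamma,x'+y\}-\min\{\gamma,x+y\}$ is nondecreasing in $\gamma$ and nonincreasing in $y$. ∎

Write $u\preceq v$ if $u$ equals or precedes $v$ on a path $P$. Let $t_P(u,v)$ be the nominal time of the subpath $P[u,v]$, and let $X_P(u,v)$ be the multiset of its deviations. Put
$$L^P_\gamma(u,v)=a_u+t_P(u,v)+\operatorname{top}_\gamma X_P(u,v),\qquad \alpha^P_\gamma(v)=\max_{u\preceq v}L^P_\gamma(u,v).$$
Then $\alpha^P_\gamma(v)$ is the worst-case service time at $v$ under $\gamma$ delays. By [6] and [1, (17)], $P$ is feasible if and only if
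$$L^P_\Gamma(u,v)\le b_v\qquad\text{for all }u\preceq v. \tag{1}$$
Along an arc $(i,j)$ we have the recursion of [1],
$$\alpha_\gamma(j)=\max\{a_j,\ \alpha_\gamma(i)+\bar t_{ij},\ \alpha_{\gamma-1}(i)+\bar t_{ij}+\hat t_{ij}\}, \tag{2}$$
where the last term is absent for $\gamma=0$.

### 2.2. Labels

A *partial route* is a feasible path $P$ from $o$ to some node $z$. Its *state* consists of its node set and $z$. Its *label* is
$$\lambda(P)=\big(t_P(o,z),\alpha^P_0(z),\dots,\alpha^P_\Gamma(z)\big).$$
A label is *efficient* if it is componentwise minimal among the labels of its state.

In the *acyclic path problem*, the graph is acyclic and we seek one feasible $o$–$d$ path of least nominal time. The path need not visit all customers, and the state is just $z$.

The labeling algorithm extends labels by (2) and keeps the efficient ones. This is correct because (2) is monotone. No dominance rule can discard more without examining the rest of the graph, as we show next.

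**Proposition 1.** *Let $P$ be a partial route to $z\ne d$ with an efficient label. One can append a path of $\Gamma+1$ new customers at $z$ with the following property. Among the partial routes in the state of $P$ that stay feasible along this path, the shortest are exactly those with label $\lambda(P)$.*

*Proof:* Append $z_0,\dots,z_\Gamma$ by arcs of nominal time zero. The first arc has deviation zero, and the others have deviation $W$. Give $z_j$ the window $[0,\ jW+\alpha^P_{\Gamma-j}(z)]$. No old deviation exceeds $W$, so the extension of a partial route $Q$ has $\alpha_\Gamma(z_j)=jW+\alpha^Q_{\Gamma-j}(z)$. It is therefore feasible if and only if $\alpha^Q_\gamma(z)\le\alpha^P_\gamma(z)$ for all $\gamma$. If $Q$ is also no longer than $P$, efficiency gives $\lambda(Q)=\lambda(P)$. ∎

## 3. Upper bounds

We show that an efficient label is determined by a small amount of combinatorial information.

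### 3.1. Types

Let $P$ be a partial route to $z$. Choose a node $p$ with $L^P_\Gamma(p,z)=\alpha^P_\Gamma(z)$. For $u\preceq p$ and $\gamma\le\Gamma$, Lemma 1.3 gives
$$L^P_\gamma(u,z)-L^P_\gamma(p,z)\le L^P_\Gamma(u,z)-L^P_\Gamma(p,z)\le0.$$
Hence every $\alpha^P_\gamma(z)$ is attained at a node of $P[p,z]$. For $v\succeq p$, define
$$E^P_\gamma(v)=t_P(p,v)+\operatorname{top}_\gamma X_P(p,v)-b_v.$$
We *mark* the following nodes of $P[p,z]$:

- the nodes $p$ and $z$;
- for each $0\le\gamma<\Gamma$, one node that attains $\alpha^P_\gamma(z)$;
- for each $0\le\gamma\le\Gamma$, one node that maximizes $E^P_\gamma$.

There are at most $2\Gamma+3$ marks, and they cut $P[p,z]$ into at most $2\Gamma+2$ *pieces*. The *type* of $P$ consists of the sequence of marks, the head of the deviations of each piece, and the node set of each piece. In the acyclic path problem we omit the node sets.

**Lemma 2.** *Two partial routes with the same state, the same type and efficient labels have the same label.*

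The proof is given in Appendix A. It compares the nominal times of the two routes at the marks, and exchanges the subpaths between the marks where the difference is smallest and largest.

### 3.2. Counting the types

**Proposition 2.** *In the routing problem, each state has at most $(\Gamma+1)^{6(n+2)}$ efficient labels, and also at most $(2\Gamma+3)^n(n+2)^{O(\Gamma^2)}$. With proportional costs, the robust VRPTW can be solved in time $(\Gamma+1)^{O(n)}$ times a polynomial in the binary input size.*

*Proof:* By Lemma 2, it suffices to count types. In each piece, select at most Γ arcs whose deviations form the head, and number them from 1.

For each node of the route, record whether it precedes $p$, which mark it is, or inside which piece it lies. This allows at most $4\Gamma+6$ values. Record also the numbers of its incoming and outgoing arcs, using 0 for an arc that is not selected. These records determine the type. The first bound follows from $(4\Gamma+6)(\Gamma+1)^2\le(\Gamma+1)^6$.

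For the second bound, list the marks and the $O(\Gamma^2)$ selected arcs explicitly. Every unmarked customer of the route then has at most $2\Gamma+3$ possible locations.

For each vehicle, the labeling algorithm visits $2^{O(n)}$ states and filters their labels by pairwise comparison. It finds, for every set of customers that the vehicle can serve, a shortest feasible route through that set. With proportional costs, this route is also a cheapest one. The usual recursion over subsets then assigns sets to vehicles in $O(|K|3^n)$ operations. ∎

**Proposition 3.** *In the acyclic path problem, each node has at most $\big(\sum_{i\le s}\binom{n+2}{i}\big)^3$ efficient labels, where $s=2(\Gamma+1)^2$. This is $(n/\Gamma^2)^{O(\Gamma^2)}$ for $n\ge8\Gamma^2$. For fixed Γ, the problem can be solved in strongly polynomial time.*

*Proof:* Select arcs as in the previous proof. The marks, the start nodes of the selected arcs and their end nodes form three sets of size at most $s$. A fixed topological order recovers from these sets the sequence of marks, the selected arcs and the pieces that contain them. Hence the three sets determine the type.

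If $n\ge8\Gamma^2$, then $2\Gamma^2\le s\le n$, and the bound is at most $(e(n+2)/s)^{3s}\le(2n/\Gamma^2)^{24\Gamma^2}$. Finally, the labeling algorithm only forms and compares sums of $O(n)$ input numbers. ∎

## 4. Lower bounds

### 4.1. Acyclic graphs

In the next example, the coordinate $\alpha_\gamma$ stores a number with $\gamma$ digits.

**Proposition 4.** *For all integers $\Gamma\ge1$ and $\kappa\ge2$, there is an acyclic graph with $(\kappa+1)\Gamma(\Gamma+1)/2+1$ customers in which some node has $\kappa^{\Gamma(\Gamma+1)/2}$ efficient labels. Consequently, for $n\ge8\Gamma^2$, the largest number of efficient labels at a node is $(n/\Gamma^2)^{\Theta(\Gamma^2)}$.*

*Proof:* Put $U=\kappa+\dots+\kappa^\Gamma$ and $H=4U$. Take nodes $s_\Gamma,\dots,s_0$, and arcs $(o,s_\Gamma)$ and $(s_0,d)$ of time zero.

From $s_\gamma$ to $s_{\gamma-1}$ we place *block* $\gamma$, a series of stages $i=0,\dots,\gamma-1$. Stage $i$ has $\kappa$ parallel branches of two arcs each, indexed by $j=0,\dots,\kappa-1$. The first arc of branch $j$ has nominal time $j\kappa^i$ and deviation $\gamma H-2j\kappa^i$. The second arc has nominal time and deviation zero. Node $s_\gamma$ has release time $(\Gamma^2-\gamma^2)H/2$. All other release times are zero, and the deadlines are large enough never to bind.

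A path to $z=s_0$ chooses in each block $\gamma$ the digits of an integer $x_\gamma\in[0,\kappa^\gamma)$, which is its nominal time in that block. The path has $\gamma$ positive deviations in block $\gamma$. They sum to $\gamma^2H-2x_\gamma$, and each exceeds all later deviations. Thus, for $1\le\gamma\le\Gamma$,
$$L_\gamma(s_\gamma,z)=(\Gamma^2+\gamma^2)H/2+\sum_{i<\gamma}x_i-x_\gamma. \tag{3}$$
For $r\ne\gamma$, all deviations after $s_r$ are at most $rH$. Hence
$$L_\gamma(s_r,z)\le(\Gamma^2-r^2)H/2+U+\gamma rH\le(\Gamma^2+\gamma^2)H/2-U.$$
Nodes with release time zero do not affect the maximum, so $\alpha_\gamma(z)$ equals (3).

These values determine $x_1,\dots,x_\Gamma$, so different paths have different labels. Moreover, the coefficient of $x_i$ in
$$t(o,z)+\sum_{\gamma=1}^{\Gamma}2^{\Gamma-\gamma}\alpha_\gamma(z)$$
is $1+\sum_{\gamma>i}2^{\Gamma-\gamma}-2^{\Gamma-i}=0$. This positive combination is the same for all paths, so no label dominates another.

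For the last assertion, take $\kappa=\lfloor(n-1)/\Gamma^2\rfloor-1\ge(n/\Gamma^2)^{1/2}$, add isolated customers, and use Proposition 3. ∎

### 4.2. Routes that carry an assignment

In a general graph, the label can record how a set of customers has been distributed over $\Gamma+1$ parts of the route.

Let $q=\Gamma+1$ and $m\ge q$. An *assignment* is a map $\sigma:\{1,\dots,m\}\to\{1,\dots,q\}$. Its *profile* $\mu$ is given by $\mu_k=|\sigma^{-1}(k)|$. Define
$$Y_k(\sigma)=\sum_{j:\,\sigma(j)\le k}2^{j-1},\qquad \Phi(\sigma)=\sum_{k=1}^qY_k(\sigma)=\sum_{j=1}^m(q+1-\sigma(j))\,2^{j-1}.$$
The numbers $Y_k(\sigma)$ determine $\sigma$, and $Y_q$ always equals $M=2^m-1$. Therefore
$$Y_k(\sigma)\ge Y_k(\sigma')\ \text{ for all }k<q\quad\text{and}\quad\Phi(\sigma)\le\Phi(\sigma')\quad\Longrightarrow\quad\sigma=\sigma'. \tag{4}$$

Fix an integer $\Lambda\ge q2^m$. A function of $\sigma$ is *separable* if it has the form $\sum_jg(j,\sigma(j))$ with integers $0\le g(j,k)\le\Lambda$. For example, $\Phi$ is separable.

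The construction takes a profile $\mu$, separable functions $G_1,\dots,G_\rho$ with terms $g_1,\dots,g_\rho$, and integers $y_1,\dots,y_\rho\in[0,m\Lambda]$. Put
$$T=2m\Lambda+1,\qquad H=\rho2^mT,\qquad W=(\rho q+1)H.$$

*Customers.* There are $\rho$ *rows* of $q$ *slots*. Slot $k$ of row $i$ has index $r=(i-1)q+k$. It has an entry $s_r$, an exit $e_r$, and $\mu_k$ customers called *positions*. Row $i$ also has $m$ *free* customers $u_{i1},\dots,u_{im}$. This makes $2\rho(m+q)$ customers.

*Arcs.* There is one vehicle, which may use the arcs below. Nominal times and deviations that are not specified are zero.

- The arcs $(o,s_1)$ and $(e_{\rho q},d)$.
- The arcs $(e_r,s_{r+1})$, with deviation $H$.
- The arcs from $s_r$ to $e_r$ and to the positions of slot $r$.
- The arcs from each position of slot $k$ of row $i$ to each $u_{ij}$, with nominal time $2^{j-1}T+g_i(j,k)$.
- The arcs from each free customer to all positions and exits of its row.

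*Windows.* Depots and free customers have the window $[0,W]$. The entry, exit and positions of slot $r$ have the window $[rH,(r+1)H-1]$. For $r\ge q$, the deadline of $e_r$ is lowered to $rH+B_r$, where
$$B_r=\begin{cases}MT+y_i&\text{if }r=iq,\\ MT+2m\Lambda&\text{otherwise.}\end{cases}$$

More customers can be added, with no other effect, by subdividing $(e_{\rho q},d)$ with nodes of window $[0,W]$.

Call a route through all customers *ordered* if it consists of segments from $s_r$ to $e_r$, for $r=1,\dots,\rho q$ in turn, and segment $r$ visits exactly the positions of slot $r$, each followed by a free customer. Such a route defines assignments $\sigma_1,\dots,\sigma_\rho$ of profile $\mu$: we set $\sigma_i(j)=k$ if $u_{ij}$ is visited in slot $k$ of row $i$. Every tuple of assignments of profile $\mu$ arises in this way. Let $f_r$ be the nominal time of segment $r$.

**Lemma 3.** *Every feasible route through all customers is ordered. Along an ordered route,*
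$$\alpha_\gamma(e_r)=rH+\sum_{l=\max\{1,r-\gamma\}}^{r}f_l. \tag{5}$$
*An ordered route is feasible if and only if*
$$G_i(\sigma_i)\le y_i\quad(i\le\rho),\qquad Y_k(\sigma_{i+1})\le Y_k(\sigma_i)\quad(i<\rho,\ k<q). \tag{6}$$

*Proof:* The windows force entries, exits and positions to appear in nondecreasing order of slot index. The only arc into $s_r$ comes from the previous exit or from $o$. The only arc out of $e_r$ goes to the next entry or to $d$. Every position is directly followed by a free customer, and every free customer is directly preceded by a position. Hence the route is ordered.

No node of segment $l$ has a later release time than $s_l$. So $\alpha_\gamma(e_r)$ is the maximum over $l\le r$ of
$$L_\gamma(s_l,e_r)=rH+f_l+\dots+f_r-\max\{0,r-l-\gamma\}H.$$
The $f_l$ are nonnegative, and their total is at most $\rho(MT+m\Lambda)<H$. This proves (5).

In particular, $\alpha_\Gamma(e_r)<(r+1)H$. Since $\alpha_\Gamma$ is nondecreasing along the route, only the lowered deadlines can be violated. They require $f_{r-\Gamma}+\dots+f_r\le B_r$. For $r=iq$, the sum is $MT+G_i(\sigma_i)$. For $r=iq+k$ with $1\le k<q$, it is
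$$\big(M-Y_k(\sigma_i)+Y_k(\sigma_{i+1})\big)T+\varepsilon,\qquad\text{with } 0\le\varepsilon\le2m\Lambda<T.$$
Comparing with $B_r$ gives (6). ∎

### 4.3. General graphs

**Proposition 5.** *For $1\le\Gamma\le n/4-1$, there is an instance with one vehicle, $n$ customers and $W=2^{O(n)}$ in which some state has at least $(\Gamma+1)^{n/12}$ efficient labels. Hence the largest number of efficient labels of a state is $(\Gamma+1)^{\Theta(n)}$. For fixed Γ, the lower bound improves to $(\Gamma+1)^{n/2-O(\log n)}$.*

*Proof:* Let $h=\lfloor n/(2q)\rfloor-1$, which is at least $n/(6q)$. Apply the construction with $m=qh$, $\mu=(h,\dots,h)$, $\Lambda=q2^m$, $\rho=1$, $G_1=\Phi$ and $y_1=m\Lambda$. All ordered routes are feasible.

Consider the state that they reach at $e_q$. Every partial route in this state extends to a feasible route through all customers, and so defines an assignment $\sigma$. By (5), its label $\lambda(\sigma)$ depends only on $\sigma$. Its nominal time is $MT+\Phi(\sigma)$, and for $1\le k<q$,
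$$\alpha_{q-k-1}(e_q)=qH+(M-Y_k(\sigma))T+\varepsilon,\qquad\text{with }0\le\varepsilon<T.$$
By (4), $\lambda(\sigma)\le\lambda(\sigma')$ implies $\sigma=\sigma'$. So the state has $m!/(h!)^q$ efficient labels.

This number is at least $(q!)^h\ge q^{qh/2}\ge q^{n/12}$. As the largest multinomial coefficient, it is also at least $q^m/(m+1)^q$, and $m\ge n/2-2q$. The matching upper bound is Proposition 2. ∎

## 5. Beyond labeling algorithms

With several rows, a route can be forced to repeat the same assignment and to pass a different test in each row.

**Lemma 4.** *Let $Z_1,\dots,Z_\ell$ be separable, and let $\varphi,\zeta_1,\dots,\zeta_\ell$ be integers in $[0,m\Lambda]$. Let $\mathcal C$ be the set of assignments of profile $\mu$ with $\Phi(\sigma)=\varphi$ and $Z_l(\sigma)=\zeta_l$ for all $l$. Put $\rho=2\ell+2$. For every $n\ge4\rho m$, one can construct in polynomial time an instance with one vehicle, $n$ customers and $W\le6\rho^2m^22^m\Lambda$, in which the assignments $\sigma_1$ of the feasible routes are exactly the elements of $\mathcal C$.*

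*Proof:* If $Z$ is separable, so is $m\Lambda-Z$. A row can therefore impose either an upper or a lower bound on $Z$. Let the first row impose $\Phi\le\varphi$, and let the last impose $\Phi\ge\varphi$. The other $2\ell$ rows impose $Z_l\le\zeta_l$ and $Z_l\ge\zeta_l$.

By (6), a feasible route has $\varphi\ge\Phi(\sigma_1)\ge\dots\ge\Phi(\sigma_\rho)\ge\varphi$. By (4), all $\sigma_i$ are equal, and so they belong to $\mathcal C$. Conversely, repeating an element of $\mathcal C$ in every row satisfies (6). ∎

Since $q\le m$, there are at most $2^{m+q}\le4^m$ profiles, and $\Phi$ takes at most $q2^m\le4^m$ values. Thus at most $16^m$ pairs $(\mu,\varphi)$ need to be considered.

### 5.1. Arbitrary (min,+) recursions

Fix the graph and the time data of an instance with one vehicle. A *$(\min,+)$ recursion* is a circuit whose inputs are the arc costs and whose gates take the minimum or the sum of two earlier values. It must return the optimal value for every nonnegative cost vector. The circuit may depend on the time data in any way, and may assemble routes in any order. For deterministic travel times, $O(n^22^nW)$ gates suffice, with one value for each node set, last node and service time.

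Each gate *produces* a set of vectors. An input produces its unit vector, a minimum produces the union of the two sets, and a sum produces their Minkowski sum. We use the following result of [11]; see also [12]. Suppose that all vectors of a 0–1 set $F$ have the same number of ones. If a circuit computes $\min_{x\in F}c^\top x$ for all $c\ge0$, then some circuit with no more gates produces $F$.

**Proposition 6.** *For every $\omega\ge1$ there are $\delta>0$ and $\Gamma_0$ with the following property. Whenever $\Gamma_0\le\Gamma\le\delta n$, there is a feasible instance with one vehicle and $n$ customers for which every $(\min,+)$ recursion has at least $(\Gamma+1)^{\delta n}W^\omega$ gates.*

*Proof:* Put $\ell=\lceil4\omega\rceil$, $\rho=2\ell+2$, $\delta=1/(96\rho)$ and $m=\lfloor n/(4\rho)\rfloor$. Then $m\ge n/(8\rho)\ge12\Gamma$. The constants in $O(\cdot)$ below depend only on $\omega$.

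Fewer than $3^mq^{2m/3}$ nonzero vectors $v\in\{-\Gamma,\dots,\Gamma\}^m$ have at most $2m/3$ nonzero entries. Let $J=\lceil(3^mq^{2m/3})^{1/\ell}\rceil$, and draw numbers $h_{lj}\in\{1,\dots,J\}$ independently and uniformly. A fixed $v\neq0$ satisfies $\sum_jh_{lj}v_j=0$ for all $l\le\ell$ with probability at most $J^{-\ell}$. So we can fix the $h_{lj}$ such that none of these vectors does.

Put $Z_l(\sigma)=\sum_jh_{lj}\sigma(j)$ and $\Lambda=q2^mJ$. Two assignments that have the same values $Z_1,\dots,Z_\ell$ and agree in at least $m/3$ places are then equal. Choose $\mu$, $\varphi$ and the $\zeta_l$ so that $\mathcal C$ is largest, and apply Lemma 4. We obtain
$$|\mathcal C|\ge\frac{q^m}{16^m(mqJ)^\ell}\ge q^{m/3}2^{-O(m)},\qquad W^\omega\le q^{m/6}2^{O(m)}.$$
If $\Gamma_0$ is large enough, then $|\mathcal C|\ge q^{m/12}W^\omega\ge q^{\delta n}W^\omega$.

Let $F$ be the set of incidence vectors of the feasible routes. Each has $n+1$ ones, so it remains to show that a circuit producing $F$ has at least $|\mathcal C|$ gates. Call an arc *special* if it enters a free customer of row 1. A feasible route has $m$ special arcs, and each fixes one value of $\sigma_1$.

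Trace a vector $x\in F$ back from the output. At a minimum, move to an operand that produces the current vector. At a sum, split the vector and follow a summand that has at least half of its special arcs. Stop as soon as at most $2m/3$ special arcs remain. More than $m/3$ then remain, so we are at a gate and not at an input. This gives $x=y+y'$, where the gate produces $y$. Moreover, $\tilde y+y'\in F$ for every $\tilde y$ that the gate produces.

Suppose that $\tilde x=\tilde y+\tilde y'$ stops at the same gate. The feasible route $\tilde y+y'$ shares at least $m/3$ special arcs with each of $x$ and $\tilde x$. All three routes therefore have the same assignment. Hence different elements of $\mathcal C$ need different gates. ∎

### 5.2. Arbitrary algorithms

ETH is the hypothesis that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. A *budget function* is a polynomial-time computable function $\Gamma(n)$ with positive integer values and $\Gamma(n+1)\le\Gamma(n)+1$. Constants, $\lceil\sqrt n\rceil$ and $\lceil n/1000\rceil$ are examples.

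**Proposition 7.** *Assume ETH. For every $\omega\ge1$ there are $\delta>0$ and $\Gamma_0$ with the following property. Let $\Gamma(n)$ be a budget function with $\Gamma_0\le\Gamma(n)\le\delta n$ for all large $n$. Then no algorithm decides the feasibility of instances with one vehicle, $n$ customers and budget $\Gamma(n)$ in time $(\Gamma(n)+1)^{\delta n}W^\omega n^{O(1)}$.*

The proof is given in Appendix B. Zero costs are proportional. So, under ETH and for these budgets, the running time in Proposition 2 is optimal up to the constant in the exponent.

## 6. Conclusion

A budget of Γ delays multiplies the work of checking one route by at most about Γ. Its effect on optimization is much larger. With proportional costs, and in the ranges of Γ stated above, the worst-case number of efficient labels is $(\Gamma+1)^{\Theta(n)}$ for routing and $(n/\Gamma^2)^{\Theta(\Gamma^2)}$ for acyclic paths. The similar solution times of the robust and deterministic problems observed in [1] cannot become a worst-case guarantee for $(\min,+)$ recursions or, under ETH, for any algorithm.

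Our hard routing instances have exponentially long horizons. This is unavoidable for fixed Γ, since a state has at most $(W+1)^{\Gamma+1}$ efficient labels. We do not know whether Propositions 6 and 7 hold with polynomial horizons when Γ is proportional to $n$. The constants in the exponents also remain open. For fixed Γ, our bounds place the base of the exponential between $\sqrt{\Gamma+1}$ and $2\Gamma+3$.

## Appendix A. Proof of Lemma 2

Let $P$ and $Q$ be the two partial routes. They have the same sequence of marks, from $p$ to $z$. By Lemma 1.1, replacing a whole piece of one by the corresponding piece of the other changes no value of $\operatorname{top}_\gamma$ for $\gamma\le\Gamma$. We use this throughout.

For a mark $w$, put $D(w)=t_P(p,w)-t_Q(p,w)$. Then
$$L^P_\gamma(w,z)=L^Q_\gamma(w,z)+D(z)-D(w),\qquad E^P_\gamma(w)=E^Q_\gamma(w)+D(w). \tag{7}$$

Suppose first that $D$ is constant. Each $\alpha_\gamma(z)$ is attained at a mark in both routes, so (7) gives $\alpha^P_\gamma(z)=\alpha^Q_\gamma(z)$ for all $\gamma$. The two labels are then comparable. Being efficient, they are equal.

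Otherwise, let the marks $w^-$ and $w^+$ minimize and maximize $D$. Interchanging $P$ and $Q$ negates $D$, so we may assume that $w^-\prec w^+$. Let
$$R=P[o,w^-]\;Q[w^-,w^+]\;P[w^+,z].$$
In the routing problem, corresponding pieces have the same node sets, so $R$ is an elementary path on the nodes of $P$. In an acyclic graph, $R$ is automatically elementary. Its nominal time is smaller than that of $P$ by $D(w^+)-D(w^-)>0$.

We show that $R$ satisfies (1) and that $\alpha^R_\gamma(z)\le\alpha^P_\gamma(z)$ for all $\gamma$. This contradicts the efficiency of $\lambda(P)$. Call a node of $R$ *inner* if it lies strictly between $w^-$ and $w^+$, and consider $u\preceq v$ on $R$.

*Case 1: neither node is inner.* Then $R[u,v]$ either equals $P[u,v]$ or contains the whole exchanged subpath. Hence $L^R_\gamma(u,v)\le L^P_\gamma(u,v)\le b_v$ for all $\gamma\le\Gamma$.

*Case 2: both nodes are inner.* Then $L^R_\Gamma(u,v)=L^Q_\Gamma(u,v)\le b_v$.

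*Case 3: only $u$ is inner.* For each $\gamma$, some mark $w$ attains $\alpha^Q_\gamma(z)$. By (7) and $D(w^+)\ge D(w)$,
$$\begin{aligned}L^R_\gamma(u,z)&=L^Q_\gamma(u,z)+D(z)-D(w^+)\\&\le L^Q_\gamma(w,z)+D(z)-D(w)=L^P_\gamma(w,z)\le\alpha^P_\gamma(z).\end{aligned}\tag{8}$$
For $v\succeq w^+$, the difference $L^P_\Gamma(p,v)-L^R_\Gamma(u,v)$ is a term independent of $v$ plus
$$\operatorname{top}_\Gamma\big(X_Q(p,w^+)+Y\big)-\operatorname{top}_\Gamma\big(X_Q(u,w^+)+Y\big),\qquad Y=X_P(w^+,v).$$
By Lemma 1.3, it is smallest at $v=z$. There it is nonnegative by (8), because $L^P_\Gamma(p,z)=\alpha^P_\Gamma(z)$. Thus $L^R_\Gamma(u,v)\le L^P_\Gamma(p,v)\le b_v$.

*Case 4: only $v$ is inner, and $u\preceq p$.* By Lemma 1.2, there is a $\gamma$ with
$$L^R_\Gamma(u,v)-b_v=L^P_{\Gamma-\gamma}(u,p)+E^R_\gamma(v).$$
Some mark $w$ maximizes $E^Q_\gamma$. By (7) and $D(w^-)\le D(w)$,
$$E^R_\gamma(v)=E^Q_\gamma(v)+D(w^-)\le E^Q_\gamma(w)+D(w)=E^P_\gamma(w).$$
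Using Lemma 1.2 again, we get
$$L^R_\Gamma(u,v)-b_v\le L^P_{\Gamma-\gamma}(u,p)+E^P_\gamma(w)\le L^P_\Gamma(u,w)-b_w\le0.$$

*Case 5: only $v$ is inner, and $p\prec u\preceq w^-$.* With $Y=X_Q(w^-,v)$, the difference $L^R_\Gamma(p,v)-L^R_\Gamma(u,v)$ equals
$$a_p+t_P(p,u)-a_u+\operatorname{top}_\Gamma\big(X_P(p,w^-)+Y\big)-\operatorname{top}_\Gamma\big(X_P(u,w^-)+Y\big).$$
By Lemma 1.3, enlarging $Y$ to $X_Q(w^-,z)$ cannot increase this expression. It then becomes $L^P_\Gamma(p,z)-L^P_\Gamma(u,z)$, which is nonnegative. Hence $L^R_\Gamma(u,v)\le L^R_\Gamma(p,v)\le b_v$, by Case 4.

The five cases show that $R$ is feasible. Case 1 with $v=z$, together with (8), gives $\alpha^R_\gamma(z)\le\alpha^P_\gamma(z)$ for all $\gamma$. ∎

## Appendix B. Proof of Proposition 7

In 1-in-3-SAT, each clause has three literals, exactly one of which must be true. By the sparsification lemma [10] and the linear-size reduction of [15], ETH yields a constant $\eta\in(0,1)$ such that instances with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in time $O(2^{\eta\nu})$.

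Put $\ell=\lceil8\omega/\eta\rceil$, $\rho=2\ell+2$ and $\delta=\eta/(128\rho)$. Choose $\Gamma_0$ so that
$$\lfloor\log_2(\Gamma_0+1)\rfloor\ge16(4+2\omega)/\eta.$$
Suppose that the excluded algorithm exists, and take a formula with $\nu$ large.

*Parameters.* Write $\beta(n)=\lfloor\log_2(\Gamma(n)+1)\rfloor$. Let $n$ be the least integer with $n\beta(n)\ge8\rho\nu$; it tends to infinity with $\nu$. Since $\beta(n)\le\beta(n-1)+1$ and $\beta(n-1)\ge2$, minimality gives $n\beta(n)\le16\rho\nu$. Put $\beta=\beta(n)$, $q=\Gamma(n)+1$ and $m=\lfloor n/(4\rho)\rfloor$. Then
$$\nu/\beta\le m\le4\nu/\beta,\qquad q\le\delta n+1\le m.$$

*Encoding.* Split the variables into $m$ groups of at most $\beta$ variables. For each group, fix a surjection from $\{1,\dots,q\}$ onto its truth assignments. Every assignment $\sigma$ now describes a truth assignment, and all truth assignments occur.

Split the clauses into $\ell$ batches of at most $\lceil\nu/\ell\rceil$ clauses, numbered from 0 within each batch. Let $Z_l(\sigma)$ be the sum, over the clauses $i$ of batch $l$, of $4^i$ times the number of true literals in clause $i$. Let $\zeta_l$ be the sum of the same powers $4^i$. The functions $Z_l$ are separable with $\Lambda=q2^m4^{\lceil\nu/\ell\rceil}$. No digit exceeds 3, so $\sigma$ solves the formula if and only if $Z_l(\sigma)=\zeta_l$ for all $l$.

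For each of the at most $16^m$ pairs $(\mu,\varphi)$, run the algorithm on the instance of Lemma 4. The formula has a solution if and only if one of these instances is feasible.

*Running time.* We have $\log_2W\le2m+2\nu/\ell+O(\log\nu)$ and $n\log_2q\le2n\beta\le32\rho\nu$. The binary logarithm of the total time is therefore at most
$$(4+2\omega)m+\frac{2\omega\nu}{\ell}+32\rho\delta\nu+O(\log\nu).$$
Each of the first three terms is at most $\eta\nu/4$. This contradicts the choice of $\eta$. ∎
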